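\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\Y{{\bf Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{{\bf A proof by symmetry that correlation between Gaussian observations is not empirically identifiable or distinguishable}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract:}~\\
A short proof is given of Hennig's results on Gaussian observations with a constant correlation: neither the correlation nor the mean has a consistent estimator, and two correlations cannot be empirically distinguished. Two independent random effects are added to one noise sequence. Either of them can be read as the mean, and all three results follow by comparing the two readings. No densities, matrix computations or equivalence of measures are needed. Hennig's further claim that two correlations are not potentially distinguishable in either direction is proved for one direction and shown to be false for the other.

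\section{Introduction}\label{sintro}
A parameter can be determined by the distribution of the data and still have no consistent estimator. \citet{Hennig23} calls such a parameter not empirically identifiable. His main result concerns Gaussian observations with mean $\mu$, variance $\sigma^2$ and constant correlation $\rho$. It states that $\rho$ is not empirically identifiable (Theorem H3.3), that neither is $\mu$ (Theorem H3.4), and that two values of $\rho$, unlike two values of $\mu$, cannot be empirically distinguished (Theorem H3.12). The prefix H refers to the numbering in the accepted arXiv version of that paper.

The phenomenon has a longer history. \citet{Konijn62} already presented the intraclass correlation model as a case of identifiability without consistent estimators. Related impossibility results rest on equivalent or contiguous measures, see, e.g., \citet{Zhang04,Bachoc20,KojSon23}, or on mixtures, see \citet{Kraft55,RRLK21}. Section \ref{sliterature} compares these arguments with the present one.

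Here the three impossibility statements are read off from the single sequence
\[
Y_i=Z_1+Z_2+E_i,\qquad i\in\N,
\]
with independent Gaussian summands. If $Z_2$ is held fixed, it is the mean, and $Z_1$ causes a correlation $\rho_1$. If $Z_1$ is held fixed, it is the mean, and $Z_2$ causes a correlation $\rho_2$. A consistent estimator of the correlation would therefore converge to both $\rho_1$ and $\rho_2$. A consistent estimator of the mean would converge to both $Z_2$ and $Z_1$. A set distinguishing $\rho_1$ and $\rho_2$ would have two different probabilities.

Theorems H3.3 and H3.4 are obtained in full. So is Theorem H3.12, except for one clause that is false as stated: a larger correlation {\it can} be potentially distinguished from a smaller one, see Example \ref{excounter}.

Section \ref{sgausscor} introduces the model and the symmetry. Section \ref{sidentdist} has the definitions and theorems, Section \ref{sliterature} discusses earlier arguments, and Section \ref{sconc} sums up. The proofs are collected in the Appendix. They use no result from the cited literature.

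\section{Constant correlation and two random effects}\label{sgausscor}
The model is the following.
\begin{example}\label{exmodel}
In model M01, $X_1,X_2,\ldots$ are jointly Gaussian with mean $\mu$, variance $\sigma^2$, and correlation $\rho$ between any two of them. The parameter is $\theta=(\mu,\sigma^2,\rho)\in\Theta=\R\times(0,\infty)\times[0,1]$, and $P_{n;\theta}={\cal L}(X_1,\ldots,X_n)$. Comparing means and covariances shows that the sequence can be generated as
\begin{equation}\label{erandomeff}
X_i=\mu+Z+E_i,\qquad Z\sim{\cal N}(0,\rho\sigma^2),\quad E_i\sim{\cal N}(0,(1-\rho)\sigma^2),
\end{equation}
with $Z,E_1,E_2,\ldots$ independent. Variance zero stands for a point mass.
\end{example}

Call $(\sigma_1^2,\rho_1)$ and $(\sigma_2^2,\rho_2)$ {\bf matched} if they have the same noise variance,
\[
(1-\rho_1)\sigma_1^2=(1-\rho_2)\sigma_2^2=:\tau^2.
\]
Any $\rho_1,\rho_2\in[0,1)$ are matched by choosing $\sigma_j^2=1/(1-\rho_j)$. For matched pairs, take independent $Z_1,Z_2,E_1,E_2,\ldots$ and put
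\[
Y_i=Z_1+Z_2+E_i,\qquad Z_j\sim{\cal N}(0,\rho_j\sigma_j^2),\quad E_i\sim{\cal N}(0,\tau^2).
\]
Write $\Y_n=(Y_1,\ldots,Y_n)$. The two readings of this sequence correspond to the random parameters
\[
\vartheta_1=(Z_2,\sigma_1^2,\rho_1),\qquad \vartheta_2=(Z_1,\sigma_2^2,\rho_2).
\]
All sets and functions below are Borel measurable.

\begin{lemma}\label{lswap}
For matched pairs the following hold.
\begin{enumerate}
\item[(a)] $\E\,P_{n;\vartheta_1}(A)=\E\,P_{n;\vartheta_2}(A)$ for all $n$ and $A\subseteq\R^n$.
\item[(b)] Let $g:\Theta\to\R$ and $T_n:\R^n\to\R$. Suppose that $T_n(X_1,\ldots,X_n)\to g(\theta)$ in probability under every $\theta=(z,\sigma_j^2,\rho_j)$, $z\in\R$, $j=1,2$. Then $g(\vartheta_1)=g(\vartheta_2)$ almost surely.
\end{enumerate}
\end{lemma}

\section{Empirical identifiability and distinguishability}\label{sidentdist}
The concepts in this section are those of \citet{Hennig23}, stated for a real-valued function $g$ of the parameter.

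\begin{definition}
$g(\theta)$ is {\bf empirically identifiable} if there are estimators $T_n$ with $T_n(X_1,\ldots,X_n)\to g(\theta)$ in probability under every $\theta$ in the model.
\end{definition}

The parameters $\vartheta_1$ and $\vartheta_2$ disagree about both the correlation and the mean. This gives Theorems H3.3 and H3.4.

\begin{theorem}\label{trho}
In model M01, $\rho$ is not empirically identifiable. This remains true if $\rho$ is known to be one of any two given values $\rho_1\neq\rho_2$ in $[0,1)$.
\end{theorem}

\begin{theorem}\label{tmu}
In model M01, $\mu$ is not empirically identifiable. This remains true if $\sigma^2>0$ and $\rho>0$ are known.
\end{theorem}

Distinguishability concerns a fixed sample size.

\begin{definition}\label{ddist}
Let $\lambda_1\neq\lambda_2$ be values of $g$, and consider the inequalities
\begin{equation}\label{edist}
P_{n;\theta_1}(A)\le\alpha<P_{n;\theta_2}(A).
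\end{equation}
\begin{enumerate}
\item[(a)] $\lambda_1$ and $\lambda_2$ are {\bf empirically distinguishable} if there are $n$, $A\subseteq\R^n$ and $\alpha\in(0,1)$ such that (\ref{edist}) holds for all $\theta_1\in g^{-1}(\lambda_1)$ and all $\theta_2\in g^{-1}(\lambda_2)$.
\item[(b)] $\lambda_1$ is {\bf potentially distinguishable} from $\lambda_2$ if there are $n$, $A\subseteq\R^n$ and $\alpha\in(0,1)$ such that for every $\theta_1\in g^{-1}(\lambda_1)$ there is a $\theta_2\in g^{-1}(\lambda_2)$ satisfying (\ref{edist}).
\end{enumerate}
\end{definition}
Part (a) is Definition H3.7, with one set $A$ serving for all pairs, as in Example H3.8 and in the proof of Theorem H3.12. Part (b) is Definition H3.11(a), where the chosen pairs $(\theta_1,\theta_2)$ are collected in a set called $D$.

\begin{theorem}\label{tdist}
In model M01, let $\rho_1\neq\rho_2$ be in $[0,1)$.
\begin{enumerate}
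\item[(a)] $\rho_1$ and $\rho_2$ are not empirically distinguishable.
\item[(b)] If $\rho_1<\rho_2$, then $\rho_1$ is not potentially distinguishable from $\rho_2$.
\item[(c)] Any two means $\mu_1\neq\mu_2$ are empirically distinguishable.
\end{enumerate}
\end{theorem}

Theorem H3.12 consists of these statements and of the claim that (b) also holds for $\rho_1>\rho_2$. That claim fails for every such pair, so the restriction in (b) cannot be relaxed.

\begin{example}\label{excounter}
Let $n=2$ and $A=\{X_1X_2<0\}$. For all $\mu$, $\sigma^2$ and $\rho\in[0,1)$,
\begin{equation}\label{esign}
P_{2;(\mu,\sigma^2,\rho)}(A)\le a(\rho):=\frac{2}{\pi}\arctan\sqrt{\frac{1-\rho}{1+\rho}},
\quad\mbox{with equality if }\mu=0.
\end{equation}
The equality is the classical formula of \citet{Sheppard99}; (\ref{esign}) is verified in the Appendix. The function $a$ is strictly decreasing with values in $(0,\frac12]$. If $\rho_1>\rho_2$, then (\ref{edist}) holds with $\alpha=a(\rho_1)$ and $\theta_2=(0,1,\rho_2)$ for every $\theta_1$ with correlation $\rho_1$. Hence $\rho_1$ is potentially distinguishable from $\rho_2$. For instance, opposite signs have probability at most $\frac13$ whenever $\rho=\frac12$, but probability $\frac12$ for independent standard Gaussians.

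The proof of Theorem H3.12 argues that an inequality between the probabilities of $A$ under $\rho_1$ and $\rho_2$ at one common mean is reversed at another common mean. This does not exclude potential distinguishability, for which the mean in $\theta_2$ may be chosen freely.
\end{example}

The following two remarks are not needed for the theorems.

\begin{remark}\label{rgeneral}
The proof of Lemma \ref{lswap} uses only independence and the fact that $\mu$ is unrestricted. It applies unchanged to $X_i=\mu+Z+E_i$, where $Z$ has an arbitrary distribution $F$ and is independent of a noise sequence with an arbitrary fixed joint distribution. Taking $Z_j\sim F_j$ shows that no two distributions $F_1\neq F_2$ are empirically distinguishable. Taking $F_1=F_2=F$ shows that, even with $F$ known, $\mu$ can only be empirically identifiable if $F$ is a point mass.
\end{remark}

\begin{remark}\label{rtwopoint}
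The proofs of Theorems H3.3 and H3.4 compare two fixed parameter vectors, so they also address submodels with known $\mu$. This refinement can be kept. Let $\theta_j=(\mu_j,\sigma_j^2,\rho_j)$, $j=1,2$, with matched pairs and $\rho_1,\rho_2>0$. Let $f_j$ be the density of ${\cal N}(\mu_j,\rho_j\sigma_j^2)$ and $h(w)=P\{(w+E_1,\ldots,w+E_n)\in A\}$. By (\ref{erandomeff}),
\[
P_{n;\theta_1}(A)+P_{n;\theta_2}(A^c)=\int\big(hf_1+(1-h)f_2\big)\ge\int\min(f_1,f_2)>0.
\]
This is the usual two-point bound \citep{LeCam73}, applied to $\mu+Z$. It does not depend on $n$. If $g(\theta_1)\neq g(\theta_2)$, the choice $A=\{|T_n-g(\theta_2)|<|T_n-g(\theta_1)|\}$ shows that no $T_n$ is consistent at both $\theta_1$ and $\theta_2$.
\end{remark}

\section{Arguments from the literature}\label{sliterature}
Three lines of argument are close to the present one. The proof of \citet{Konijn62} is not included in the comparison, because only the abstract of that report was available.

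\begin{example}
\citet{Hennig23} gives a separate argument for each of the three theorems. For $\rho$, the distribution of the sample given its arithmetic mean is computed from an $(n+1)$-dimensional covariance matrix, and then sets of conditioning values and limit distributions of the mean are compared. For $\mu$, a second argument conditions on the random effect. For distinguishability, the matrix computation is combined with the integration of a difference of Gaussian densities over all $\mu\in\R$. Lemma \ref{lswap} replaces all these steps. The representation (\ref{erandomeff}), the matching of variances and the set used for Theorem \ref{tdist}(c) are taken over from his paper.
\end{example}

\begin{example}
A standard way to rule out consistent estimation is to show that two distributions of the whole process have the same null sets, and then to transfer the convergence of an estimator from one to the other; see \citet{Zhang04} and \citet[Section 4.2]{Bachoc20}. \citet[Remark 2.2]{HuaLi22} argue in this way for the constant component of a Gaussian process on the circle. \citet{KojSon23} use contiguity for equicorrelated Gaussian observations with correlation of order $1/n$.

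This route gives the first statements of Theorems \ref{trho} and \ref{tmu}, and Remark \ref{rtwopoint} is an elementary form of it. It requires a comparison of the distributions of the random effects, which Lemma \ref{lswap} does without. It does not by itself give Theorem \ref{tdist}. Nor does it cover $\rho_1=0$ in Theorem \ref{trho}, the case of independence against dependence. The arithmetic mean converges almost surely to a constant if $\rho=0$ and to a continuous random variable if $\rho>0$, so these distributions are mutually singular.
\end{example}

\begin{example}
The principles behind Lemma \ref{lswap} are classical. Hypotheses with a common mixture cannot be separated by a test. This is the easy direction of the criterion of Le Cam in \citet{Kraft55}; see \citet{LaRaRu26} for its general form. That a consistent estimator also recovers a randomly drawn parameter is familiar from Bayesian consistency arguments going back to \citet{Doob49}. \citet[Section 1.2]{RRLK21} note for binary data that exchangeable sequences, being mixtures of i.i.d.\ sequences, cannot be told apart from them.

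For $\rho_1=0$, $Z_1$ vanishes, and the present argument reduces to the Gaussian version of this last observation, which \citet{Hennig23} mentions informally after his equation (1). What is added here is the symmetric form, in which the random effect of each model serves as the mean of the other. The two mixtures then agree simply because $Z_1+Z_2=Z_2+Z_1$. One construction thus covers every pair of correlations as well as the mean under known covariance.
\end{example}

\section{Conclusion}\label{sconc}
The three impossibility statements have a common cause: the data do not show which of two shared summands is the mean and which is the random effect. Turning this into a proof takes only Fubini's theorem and bounded convergence. The Gaussian distribution matters for this part only in that it provides the representation (\ref{erandomeff}).

The data are nevertheless not entirely uninformative about $\rho$. By Example \ref{excounter}, a test can have power above its level, at some alternatives, for rejecting a large correlation in favour of a smaller one. By Theorem \ref{tdist}(b) the reverse is impossible. In particular, no test of $\rho=0$ in model M01 has power above its level at any alternative with $0<\rho<1$, so Hennig's practical warning about checking independence stands.

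\section*{Appendix: Proofs}
\subsection*{Proof of Lemma \ref{lswap}}
Fixing $Z_2=z$ turns $Y_i$ into $z+Z_1+E_i$, which is (\ref{erandomeff}) with parameter $\theta(z)=(z,\sigma_1^2,\rho_1)$. Since $Z_2$ is independent of the other summands, probabilities can be computed by fixing $Z_2=z$ and averaging over $z$ (Fubini's theorem). Note that $\theta(Z_2)=\vartheta_1$.

(a) Averaging gives $P\{\Y_n\in A\}=\E\,P_{n;\vartheta_1}(A)$. Exchanging the roles of $Z_1$ and $Z_2$ gives $P\{\Y_n\in A\}=\E\,P_{n;\vartheta_2}(A)$.

(b) For $\epsilon>0$, let $p_n(z)=P_{n;\theta(z)}\{|T_n-g(\theta(z))|>\epsilon\}$. By assumption $p_n(z)\to0$ for every $z$. Averaging and bounded convergence give
\[
P\{|T_n(\Y_n)-g(\vartheta_1)|>\epsilon\}=\E\,p_n(Z_2)\to0.
\]
So $T_n(\Y_n)\to g(\vartheta_1)$ in probability, and by symmetry $T_n(\Y_n)\to g(\vartheta_2)$ in probability. The two limits agree almost surely. \qed

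\subsection*{Proof of Theorem \ref{trho}}
Take $\rho_1\neq\rho_2$ in $[0,1)$ and $\sigma_j^2=1/(1-\rho_j)$. If $\rho$ had a consistent estimator, Lemma \ref{lswap}(b) would give $\rho_1=\rho_2$. \qed

\subsection*{Proof of Theorem \ref{tmu}}
Take both pairs equal to $(\sigma^2,\rho)$ with $\rho>0$. If $\mu$ had a consistent estimator, Lemma \ref{lswap}(b) would give $Z_2=Z_1$ almost surely. But $Z_2-Z_1$ has variance $2\rho\sigma^2>0$. \qed

\subsection*{Proof of Theorem \ref{tdist}}
(a) Take $\sigma_j^2=1/(1-\rho_j)$. If $A$ distinguished $\rho_1$ and $\rho_2$, the random variable $P_{n;\vartheta_2}(A)-P_{n;\vartheta_1}(A)$ would be strictly positive. By Lemma \ref{lswap}(a) its expectation is zero, a contradiction.

(b) Suppose that $P_{n;\theta_1}(A)\le\alpha$ for all $\theta_1$ with correlation $\rho_1$, and let $\theta_2=(\mu,\sigma_2^2,\rho_2)$. The matching variance $\sigma_1^2=(1-\rho_2)\sigma_2^2/(1-\rho_1)$ is smaller than $\sigma_2^2$, so $\rho_1\sigma_1^2<\rho_2\sigma_2^2$. Under $\theta_2$, the random effect in (\ref{erandomeff}) can therefore be generated as $W+Z_1$, with independent centred Gaussian summands and $Z_1$ of variance $\rho_1\sigma_1^2$. Fixing $W$ and averaging,
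\[
P_{n;\theta_2}(A)=\E\,P_{n;(\mu+W,\sigma_1^2,\rho_1)}(A)\le\alpha.
\]
Thus no $\theta_2$ satisfies (\ref{edist}).

(c) Take $n=1$, $\alpha=\frac12$ and $A=\{|X_1-\mu_2|<|X_1-\mu_1|\}$. This is the half-line that starts at $(\mu_1+\mu_2)/2$ and contains $\mu_2$. Whatever $\sigma^2$ and $\rho$ are, its probability is below $\frac12$ under mean $\mu_1$ and above $\frac12$ under mean $\mu_2$. \qed

\subsection*{Proof of (\ref{esign}) in Example \ref{excounter}}
The variables
\[
S=X_1+X_2\sim{\cal N}(2\mu,2(1+\rho)\sigma^2),\qquad
V=X_1-X_2\sim{\cal N}(0,2(1-\rho)\sigma^2)
\]
are jointly Gaussian and uncorrelated, hence independent. As $4X_1X_2=S^2-V^2$, the event is $A=\{|S|<|V|\}$. For fixed $v$, $P\{|S|<|v|\}$ is largest at $\mu=0$, because the Gaussian density is symmetric and unimodal. The same therefore holds for the probability of $A$. At $\mu=0$ this probability is $P\{|N_1|<k|N_2|\}$, with independent standard Gaussian $N_1,N_2$ and $k=\sqrt{(1-\rho)/(1+\rho)}$. The latter event consists of two sectors of angle $2\arctan k$ each. By rotational invariance its probability is $\frac{2}{\pi}\arctan k$. \qed

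\end{document}
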